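\documentclass[aip,jmp,amsmath,amssymb,reprint,onecolumn]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{hyperref}

\newcommand{\SU}{\text{SU}}
\newcommand{\SO}{\text{SO}}
\newcommand{\tr}{\text{tr}\,}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Ker}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Winding Number Statistics for Chiral Random Matrices: \\ A Short Geometric Derivation of the Moments in the Unitary Two-Matrix Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hahn, Kieburg, Gat and Guhr found that the winding number of the Gaussian two-matrix model in the chiral unitary class AIII has Gaussian moments for large matrix dimensions. We give a short and elementary proof of this result, with the error estimates for all even and odd moments and with a corrected factor in the variance. We assume that the coefficient functions trace out finitely many $C^2$ arcs on the Bloch sphere which meet at non-zero angles. This includes the original setting. The proof rests on one geometric lemma, by which every cumulant of order at least two is, up to a bounded error, a multiple of the same cumulant for the equator.
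\end{abstract}

\maketitle

\section{Introduction}
\label{secI}

The gapped phases of non-interacting fermions are distinguished by topological invariants, whose type is fixed by the symmetry class and the spatial dimension~\cite{AZ,SRFL}. For a one-dimensional system in the chiral unitary class AIII, the invariant counts how often the determinant of the off-diagonal block of the Bloch Hamiltonian encircles the origin. This winding number governs the zero modes at the ends of an open chain~\cite{PSB}. When the unit cell is large and complicated, it is natural to draw the Hamiltonian at random and to ask for the distribution of the invariant.

Braun \textit{et al.}~\cite{BHWGG} did so for the block $\cos p\,K_1+\sin p\,K_2$ with two $N\times N$ Ginibre matrices. They reduced the problem to counting eigenvalues in a disc and obtained a Gaussian limit. Hahn, Kieburg, Gat and Guhr~\cite{HKGG25} went on to general coefficient functions, subject to a non-degeneracy condition. Their main result is that the central moments of the winding number are asymptotically those of a Gaussian with variance of order $\sqrt N$, with error estimates that make the odd moments unusually small. The derivation starts from an exact average of ratios of determinants~\cite{HKGG23}. It extracts all correlation functions of the winding number density, unfolds them, decomposes them into clusters and integrates by a saddle-point approximation. Later works treat the mean winding number in other two-matrix models~\cite{YK} and the trigonometric model in the class CII~\cite{THGGK}.

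Closely related questions have been studied for determinantal point processes. The cumulant method of Costin and Lebowitz~\cite{CL} and Soshnikov~\cite{Sosh} yields central limit theorems once the growth of the variance is known. The error estimates of Ref.~\onlinecite{HKGG25} require more, namely the variance up to a bounded error and a bounded third cumulant. For the number of points in a smooth domain of a compact K\"ahler manifold, Charles and Estienne~\cite{CE} obtained complete expansions of all cumulants by developing a Laplace method for degenerate phases. Combined with our Sec.~\ref{secII}, their Theorem~1.6 gives a second derivation of the moment estimates in the setting of Ref.~\onlinecite{HKGG25}. In flat space there is an older technique, due to Kac, Widom and Roccaforte~\cite{Kac,Widom,Rocc}, in which the shape of a configuration of points is frozen and its position is integrated first. Leschke, Sobolev and Spitzer~\cite{LSS} applied it to Landau levels. Berthi\`ere, Estienne, St\'ephan and Witczak-Krempa added an average over rotations~\cite{BESW24} and observed that symmetry removes the boundary term from odd cumulants~\cite{BESW22}.

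We carry this technique over to the Bloch sphere, where it becomes particularly short. Provided that the curve described by the coefficient functions consists of finitely many $C^2$ arcs meeting at non-zero angles, we compare it directly with the equator. A small configuration thrown at random onto the sphere, like Buffon's needle, hardly notices the difference. For the equator, the odd cumulants of order three and higher vanish exactly, and the variance is a Wallis integral. This gives all moment estimates at once. The only input from random matrix theory is the joint eigenvalue density of the spherical ensemble~\cite{Krish}, which is also the starting point of Refs.~\onlinecite{BHWGG,HKGG23}. We need no ratios of determinants, no correlation functions of the winding number density, no cluster decomposition and no saddle-point or Laplace expansion. Transversal self-crossings of the curve, which are outside the assumptions of Refs.~\onlinecite{HKGG25,CE}, are covered by the same argument.

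Section~\ref{secII} sets up the model and translates it to the Bloch sphere. The results are stated in Sec.~\ref{secIII} and proved in Appendix~\ref{secIV}. Section~\ref{secV} contains closing remarks.

\section{Concepts}
\label{secII}

We define the model in Sec.~\ref{secIIA} and write the winding number as a sum over random points on the sphere in Sec.~\ref{secIIB}. In Sec.~\ref{secIIC} we formulate our assumption and check that it follows from that of Ref.~\onlinecite{HKGG25}.

\subsection{Posing the Problem and Previous Results}
\label{secIIA}

The Hamiltonians under study are
\begin{equation}
H(p)=\begin{bmatrix}0&K(p)\\ K^\dagger(p)&0\end{bmatrix},
\qquad K(p)=a(p)K_1+b(p)K_2 .
\end{equation}
All entries of the $N\times N$ matrices $K_1$ and $K_2$ are independent standard complex Gaussians, and $\langle\cdot\rangle$ is the average over them. The vector $v(p)=(a(p),b(p))\in\mathbb{C}^2\setminus\{0\}$ is smooth, $2\pi$-periodic and independent of $N$, and its components are linearly independent functions. The winding number and its density are
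\begin{equation}\label{Wdef}
W=\frac{1}{2\pi i}\int_0^{2\pi}dp\,w(p),\qquad w(p)=\frac{d}{dp}\ln\det K(p).
\end{equation}
The cumulants of a bounded random variable $Y$ are $\kappa_m(Y)=\partial_\lambda^m\ln\langle e^{\lambda Y}\rangle|_{\lambda=0}$.

We use the following theorem of Krishnapur~\cite{Krish}. The zeros $z_1,\ldots,z_N$ of $\det(zK_1+K_2)$, known as the spherical ensemble, have a joint density on $\mathbb{C}^N$ proportional to
\begin{equation}\label{jpdf}
\prod_{j<l}|z_j-z_l|^2\prod_{j=1}^N\left(1+|z_j|^2\right)^{-N-1}.
\end{equation}

\subsection{The Winding Number on the Bloch Sphere}
\label{secIIB}

A non-zero spinor $u=(u_\uparrow,u_\downarrow)\in\mathbb{C}^2$ determines the point $x=u^\dagger\vec\tau u/u^\dagger u$ of the unit sphere, where $\vec\tau$ is the vector of Pauli matrices. Parallel spinors give the same point, $z=u_\uparrow/u_\downarrow$ is a stereographic coordinate, and $\SU(2)$ acts by rotations. We fix a unit spinor $u(x)$ for every $x$ in a measurable way. With $\theta(x,y)$ the geodesic distance, we have $|u^\dagger(y)u(x)|=\cos(\theta(x,y)/2)$. The uniform probability measure on the sphere is $d\mu=d^2z/[\pi(1+|z|^2)^2]$.

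Write $[v,u]=v_\uparrow u_\downarrow-v_\downarrow u_\uparrow$. Let $n(p)$ be the point determined by $v(p)$, and let $\Lambda=n([0,2\pi])$, which we call the Bloch curve. For $x\notin\Lambda$, the scalar function $p\mapsto[v(p),u(x)]$ has no zeros. Its winding number
\begin{equation}\label{fdef}
f(x)=\frac{1}{2\pi i}\int_0^{2\pi}dp\,\frac{[v'(p),u(x)]}{[v(p),u(x)]}
\end{equation}
is an integer and continuous in $x$. Hence $f$ is locally constant off $\Lambda$.

Let $X_1,\ldots,X_N$ be the points with coordinates $z_1,\ldots,z_N$. Almost surely none of them lies on $\Lambda$. Factorizing the homogeneous polynomial $\det(aK_1+bK_2)$ shows that $\det K(p)$ is a $p$-independent multiple of $\prod_j[v(p),u(X_j)]$. Therefore
\begin{equation}\label{linstat}
W=\sum_{j=1}^N f(X_j).
\end{equation}

\subsection{The Bloch Curve and its Arcs}
\label{secIIC}

By an arc we mean the image of a compact interval under an injective $C^2$ map with nowhere vanishing derivative. Our assumption is the following.

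\medskip\noindent
\textbf{(A)} \textit{The set $\Lambda$ is a finite union of arcs. Two arcs meet at most in common end points, and they leave such a point in different directions.}
\medskip

We call the end points vertices and label the arcs by $e$. Let $L_e$ be the length of the arc $e$, and choose a continuous unit normal $\nu$ along it, tangent to the sphere. The complement of $\Lambda$ has finitely many components, so $f$ is bounded. It has a constant value $f_e^+$ on the side of $e$ to which $\nu$ points and a constant value $f_e^-$ on the other side. We denote the jump by
\begin{equation}
d_e=|f_e^+-f_e^-|.
\end{equation}
After an $\SU(2)$ rotation that moves a point outside $\Lambda$ to $z=\infty$, the function $b$ has no zeros. Then $f$ is, up to an additive constant, the usual index of the plane curve $a(p)/b(p)$ around $z$. Thus $d_e$ is the modulus of the net number of passages of $n(p)$ through $e$. The speed of $n(p)$ is
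\begin{equation}\label{speed}
\norm{n'(p)}=2|\Delta(p)|,\qquad |\Delta(p)|=\frac{|[v(p),v'(p)]|}{\norm{v(p)}^2},
\end{equation}
where $|\Delta|$ is the quantity of the same name in Ref.~\onlinecite{HKGG25}. The setting of that work, see Sec.~II\,D there, is as follows.

\medskip\noindent
\textbf{(S)} \textit{The pairs $(p,q)$ with $n(p)=n(q)$ form finitely many smooth closed curves on the torus. None of these pairs is multicritical, that is, none has $\Delta(p)=\Delta(q)=0$.}
\medskip

Condition (S) implies (A). Indeed, applied to the pairs $(p,p)$ it says that $n'$ never vanishes. If $n(p_0)=n(q_0)$, a curve $(p(t),q(t))$ with non-zero velocity and $n(p(t))=n(q(t))$ passes through $(p_0,q_0)$. Differentiating this identity shows that neither $p'$ nor $q'$ vanishes. So $n$ maps suitable small neighbourhoods of $p_0$ and $q_0$ onto the same set. Since every point has only finitely many preimages, $\Lambda$ is locally a single arc. It is therefore a smooth simple closed curve, and $n(p)$ runs through it a number $d\geq1$ of times without turning back. Cutting it in two, we obtain (A) with
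\begin{equation}\label{Sdata}
d_e=d,\qquad d\sum_eL_e=2\int_0^{2\pi}dp\,|\Delta(p)|.
\end{equation}
A curve with $n'\neq0$ whose only multiple points are finitely many transversal crossings also satisfies (A), and \eqref{Sdata} holds for it with $d=1$.

\section{Results}
\label{secIII}

Let $N_+$ be the number of points $X_j$ in the northern hemisphere, and put
\begin{equation}\label{I2}
I_2=\frac{1}{4\pi^{3/2}}\sum_e d_e^2L_e .
\end{equation}
In Appendices~\ref{secIVA}--\ref{secIVC} we prove the following statement. The error terms refer to $N\to\infty$, with constants that depend only on $v$ and on the order of the cumulant or moment.

\medskip\noindent
\textbf{Theorem.} \textit{Assume} (A), \textit{which holds in particular under} (S). \textit{For every $m\geq2$,}
\begin{equation}\label{main}
\kappa_m(W)=\kappa_m(N_+)\sum_e\frac{d_e^mL_e}{2\pi}+\Ord(1).
\end{equation}
\textit{Moreover, for every $k\geq1$,}
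\begin{equation}\label{cumulants}
\kappa_2(W)=\sqrt N\,I_2+\Ord(1),\qquad \kappa_{2k}(W)=\Ord(\sqrt N),\qquad \kappa_{2k+1}(W)=\Ord(1),
\end{equation}
\textit{and the central moments satisfy}
\begin{align}
\left\langle(W-\langle W\rangle)^{2k}\right\rangle&=(2k-1)!!\,N^{k/2}I_2^k+\Ord\left(N^{(k-1)/2}\right),\label{even}\\
\left\langle(W-\langle W\rangle)^{2k+1}\right\rangle&=\Ord\left(N^{(k-1)/2}\right).\label{odd}
\end{align}
\textit{If $I_2>0$, as is always the case under} (S), \textit{then $N^{-1/4}(W-\langle W\rangle)$ converges in distribution to the centered Gaussian with variance $I_2$.}
\medskip

Equations~\eqref{even} and~\eqref{odd} are Eqs.~(64) and~(65) of Ref.~\onlinecite{HKGG25}. Under (S), Eq.~\eqref{Sdata} turns the constant into
\begin{equation}\label{I2S}
I_2=\frac{d}{2\pi^{3/2}}\int_0^{2\pi}dp\,|\Delta(p)|.
\end{equation}
For $v(p)=(\cos p,\sin p)$, the Bloch curve is a great circle traversed twice. This gives $I_2=2/\sqrt\pi$, the value found in Refs.~\onlinecite{BHWGG,HKGG25}.

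For general $v$, the printed expression for $I_2$ in Ref.~\onlinecite{HKGG25} needs a correction. The last line of Eq.~(66) there lacks a factor $|\Delta(p)\Delta(q)|$ under the integral, although this factor is present in the two-point function, Eq.~(62), from which the line is computed. Once it is restored, each of the $d$ curves in (S) contributes $\int dp\,|\Delta|/(2\pi^{3/2})$, in agreement with~\eqref{I2S}. The model $v(p)=(\cos2p,\sin2p)$ shows that the factor is necessary. Its winding number is twice that of the previous example, so $I_2$ must be $8/\sqrt\pi$. Equation~\eqref{I2S} gives this value, whereas the printed line gives $2/\sqrt\pi$.

The correlation functions of the winding number density play no role in our proof. Since Ref.~\onlinecite{HKGG25} lists them among its results, we recover them separately in Appendix~\ref{secIVD}. As in that work, we multiply $v$ by a scalar function, in general not periodic, so that
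\begin{equation}\label{gauge}
\norm{v(p)}=1,\qquad v^\dagger(p)v'(p)=0.
\end{equation}
This shifts $w$ by a deterministic function. If the vectors $v_r=v(p_r)$, $r=1,\ldots,k$, are pairwise non-parallel, then
\begin{equation}\label{Ck}
C_k(p)=\langle w(p_1)\cdots w(p_k)\rangle=\sum_{M}\ \prod_{\{r,s\}\in M}A_{rs}A_{sr}\ \det\left[A_{rs}\,(v_r^\dagger v_s)^N\right]_{r,s\ \text{unpaired}},
\end{equation}
where $M$ runs over all collections of disjoint pairs in $\{1,\ldots,k\}$, including the empty one, and
\begin{equation}
A_{rr}=0,\qquad A_{rs}=\frac{[v_s,v'(p_s)]}{[v_r,v_s]}\quad\text{for }r\neq s .
\end{equation}
Suppose further that (S) holds, that $n(\Gamma_1)=\cdots=n(\Gamma_k)$, and that the numbers $\eta_r=|\Delta(\Gamma_r)|\psi_r$ are distinct. Then $N^{-k/2}C_k(\Gamma+\psi/\sqrt N)$ converges to the right-hand side of~\eqref{Ck} with the replacements
\begin{equation}\label{unfold}
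A_{rs}\to\frac{|\Delta(\Gamma_s)|}{\eta_s-\eta_r},\qquad (v_r^\dagger v_s)^N\to e^{-(\eta_r-\eta_s)^2/2}\qquad(r\neq s).
\end{equation}
These two formulas are Eqs.~(56) and~(61) of Ref.~\onlinecite{HKGG25}.

\section{Conclusions}
\label{secV}

Under assumption (A), the fluctuations of the winding number are generated in a strip of width $1/\sqrt N$ around the Bloch curve. On this scale the curve can be replaced by the equator, at the price of a bounded error in each cumulant of order at least two. This explains why the leading order depends on the model only through the lengths and multiplicities of the arcs. It also traces the smallness of the odd moments to the symmetry between the two hemispheres.

We make no claim about Bloch curves that violate (A), for instance through a cusp or a tangential self-contact, and we do not determine the bounded terms in~\eqref{main}. The proof uses the invariance of the spherical ensemble under all rotations. The real and quaternion ensembles of the classes BDI and CII have less symmetry, so these classes would require further arguments.

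\appendix
\section{Derivations}
\label{secIV}

Appendix~\ref{secIVA} expresses each cumulant as a rotation invariant integral that is concentrated on small configurations. Appendix~\ref{secIVB} contains the geometric lemma, in which $N$ does not appear. The theorem follows in Appendix~\ref{secIVC}. The supplement in Appendix~\ref{secIVD} is not needed for the theorem.

\subsection{Cumulants as Cyclic Integrals}
\label{secIVA}

We first derive the standard cumulant formula~\cite{CL,Sosh} in the form we need. Under $\mu$, the quantity $|u_\uparrow|^2$ is uniform on $[0,1]$, and the relative phase of the two components is uniform and independent of it. Hence the monomials
\begin{equation}
\phi_j(u)=\sqrt{N\binom{N-1}{j-1}}\;u_\uparrow^{j-1}u_\downarrow^{N-j},\qquad j=1,\ldots,N,
\end{equation}
evaluated at $u=u(x)$, are orthonormal. Their kernel
\begin{equation}
\Ker(x,y)=\sum_{j=1}^N\phi_j(u(x))\,\phi_j^*(u(y))=N\left(u^\dagger(y)u(x)\right)^{N-1}
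\end{equation}
is reproducing, $\int d\mu(y)\,\Ker(x,y)\Ker(y,x')=\Ker(x,x')$. By the Vandermonde formula, Eq.~\eqref{jpdf} says that the points $X_j$ have the density
\begin{equation}\label{slater}
\frac{1}{N!}\left|\det[\phi_j(u(x_l))]\right|^2=\frac{1}{N!}\det[\Ker(x_j,x_l)]
\end{equation}
with respect to $\mu^N$. This density and the cyclic products
\begin{equation}
R_m(x)=\Ker(x_1,x_2)\Ker(x_2,x_3)\cdots\Ker(x_m,x_1)
\end{equation}
do not depend on the phases of the spinors. They are therefore invariant under a common rotation of all points.

For any bounded measurable real function $f$, let $\kappa_m[f]$ be the $m$th cumulant of $\sum_jf(X_j)$. Expanding the two determinants on the left of~\eqref{slater} gives Andr\'eief's identity $\langle\prod_je^{\lambda f(X_j)}\rangle=\det(1+E)$, with $E_{jl}=\int d\mu\,\phi_j^*\phi_l\,(e^{\lambda f}-1)$. For small $\lambda$ we have
\begin{equation}
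\ln\det(1+E)=\sum_{l\geq1}\frac{(-1)^{l-1}}{l}\tr E^l,\qquad \tr E^l=\int d\mu^l\,R_l(x)\prod_{j=1}^l\left(e^{\lambda f(x_j)}-1\right).
\end{equation}
Only the terms $l\leq m$ contribute to the order $\lambda^m$. In them, the reproducing property lets us replace $d\mu^l\,R_l$ by $d\mu^m\,R_m$. Thus
\begin{equation}\label{cyclic}
\kappa_m[f]=\int d\mu^m\,R_m(x)\,\Phi_m\bigl(f(x_1),\ldots,f(x_m)\bigr)
\end{equation}
with the $N$-independent polynomial
\begin{equation}
\Phi_m(\omega_1,\ldots,\omega_m)=\partial_\lambda^m\sum_{l=1}^m\frac{(-1)^{l-1}}{l}\prod_{j=1}^l\left(e^{\lambda\omega_j}-1\right)\bigg|_{\lambda=0}.
\end{equation}
If all arguments equal $\omega$, the sum is $\ln e^{\lambda\omega}+\Ord(\lambda^{m+1})$. So
\begin{equation}\label{Phi}
\Phi_m(\omega,\ldots,\omega)=0\quad\text{for }m\geq2,\qquad\text{and}\qquad\Phi_2(\omega_1,\omega_2)=\omega_1(\omega_1-\omega_2).
\end{equation}
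We need nothing else about $\Phi_m$.

We measure the size of a configuration by $\delta(x)=\max_j\theta(x_1,x_j)$ and claim that
\begin{equation}\label{decay}
\int d\mu^m\,|R_m(x)|\,\delta(x)^q=\Ord\left(N^{1-q/2}\right)\qquad\text{for }q=1,2.
\end{equation}
Indeed, $\cos(\theta/2)\leq e^{-\theta^2/8}$ on $[0,\pi]$, and the distance from a fixed point has the density $\frac12\sin\theta\leq\frac12\theta$. For $q=0,1,2$ and $N\geq2$ this gives
\begin{equation}
\int d\mu(y)\,|\Ker(x,y)|\,\theta(x,y)^q\leq\frac N2\int_0^\infty d\theta\,\theta^{q+1}e^{-(N-1)\theta^2/8}=\Ord\left(N^{-q/2}\right).
\end{equation}
Now use $\delta^q\leq m^q\sum_{j<m}\theta(x_j,x_{j+1})^q$ and $|\Ker(x_m,x_1)|\leq N$, and integrate over $x_m,\ldots,x_1$ in this order. This proves~\eqref{decay}.

\subsection{Comparison with the Equator}
\label{secIVB}

Fix $m\geq2$ and a configuration $x=(x_1,\ldots,x_m)$ of size $\delta=\delta(x)$. We throw it onto the sphere with the normalized Haar measure $dg$ and define
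\begin{equation}
B_x[f]=\int_{\SO(3)}dg\,\Phi_m\bigl(f(gx_1),\ldots,f(gx_m)\bigr).
\end{equation}

\noindent
\textbf{Lemma.} \textit{Let $\Lambda$ be any set satisfying} (A), \textit{and let $f$ be locally constant off $\Lambda$. Let $f_e$ be the function equal to $f_e^+$ on the northern and to $f_e^-$ on the southern hemisphere. Then, uniformly in $x$,}
\begin{equation}\label{buffon}
B_x[f]=\Ord(\delta),\qquad B_x[f]=\sum_e\frac{L_e}{2\pi}B_x[f_e]+\Ord(\delta^2).
\end{equation}

\noindent
\textit{Proof.} All averages are bounded, so we may assume that $\delta$ is small. By the invariance of $dg$ we may also assume that $x_1$ is the point $\xi_0=(1,0,0)$ of the equator. Let $\nu_0=(0,0,1)$ be the north pole.

Since the arcs leave each vertex in different directions, the distance from a point of one arc to the other arcs is at least a fixed multiple of its distance to the nearest vertex. Let $\Lambda'$ consist of the points of $\Lambda$ at distance at least $c\delta$ from all vertices. If the constant $c>2$ is large enough, the cap of radius $2\delta$ around any $\xi\in\Lambda'$ meets only the arc $e$ through $\xi$. By Taylor's theorem, this arc crosses the cap as a graph of height $\Ord(\delta^2)$ over its tangent great circle. With $\nu$ the normal at $\xi$, there is thus a constant $c'$ such that
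\begin{equation}\label{strip}
f(y)=f_e^\pm\qquad\text{whenever}\quad\theta(y,\xi)\leq2\delta\quad\text{and}\quad\pm y\cdot\nu>c'\delta^2 .
\end{equation}

If $gx_1$ is farther than $\delta$ from $\Lambda$, all values $f(gx_j)$ agree, and the integrand vanishes by~\eqref{Phi}. The rotations that bring $gx_1$ within $(c+1)\delta$ of a vertex have measure $\Ord(\delta^2)$. For all remaining rotations, the point of $\Lambda$ nearest to $gx_1$ lies in $\Lambda'$. At the cost of $\Ord(\delta^2)$, we may therefore restrict $gx_1$ to the tube
\begin{equation}
gx_1=\xi\cos t+\nu\sin t,\qquad\xi\in\Lambda',\quad|t|\leq\delta .
\end{equation}
For small $\delta$, these are the usual tubular coordinates. They are unique, and the area element is $(1+\Ord(\delta))\,d\xi\,dt$, where $d\xi$ is arc length.

Let $Q_\alpha$ be the rotation by $\alpha$ about $\xi_0$, let $T_t$ turn $\xi_0$ towards $\nu_0$ by the angle $t$ in their common plane, and let $F_\xi$ be the rotation taking $(\xi_0,\nu_0)$ to $(\xi,\nu)$. Under the Haar measure, $gx_1$ is uniform on the sphere, and the remaining angle of rotation is uniform given $gx_1$. Hence
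\begin{equation}
g=F_\xi T_tQ_\alpha,\qquad dg=\frac{1+\Ord(\delta)}{8\pi^2}\,d\xi\,dt\,d\alpha,\qquad\alpha\in[0,2\pi).
\end{equation}

The points $y_j=T_tQ_\alpha x_j$ do not depend on $\xi$. They satisfy $y_j\cdot\nu_0=gx_j\cdot\nu$ and $\theta(y_j,\xi_0)=\theta(gx_j,\xi)\leq2\delta$. By~\eqref{strip}, we have $f(gx_j)=f_e(y_j)$ unless $|y_j\cdot\nu_0|\leq c'\delta^2$. Because
\begin{equation}
\partial_t(y_j\cdot\nu_0)=y_j\cdot\xi_0\geq\cos2\delta\geq\tfrac12,
\end{equation}
this exception confines $t$, for each $j$ and $\alpha$, to an interval of length at most $4c'\delta^2$. So replacing every $f(gx_j)$ by $f_e(y_j)$ costs $\Ord(\delta^2)$. Since $|t|\leq\delta$, it also costs only $\Ord(\delta^2)$ to drop the factor $1+\Ord(\delta)$ and to restore the pieces $\Lambda\setminus\Lambda'$, whose length is $\Ord(\delta)$. The integrand is now constant along each arc, and we obtain
\begin{equation}\label{beta}
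B_x[f]=\sum_eL_e\beta_e+\Ord(\delta^2),\qquad
\beta_e=\frac{1}{8\pi^2}\int_{-\delta}^{\delta}dt\int_0^{2\pi}d\alpha\,\Phi_m\bigl(f_e(y_1),\ldots,f_e(y_m)\bigr).
\end{equation}
Clearly $\beta_e=\Ord(\delta)$, which gives the first claim. The equator, cut into two arcs, also satisfies (A). Applying~\eqref{beta} to it and to the function $f_e$ yields $B_x[f_e]=2\pi\beta_e+\Ord(\delta^2)$. Eliminating $\beta_e$ gives the second claim. \hfill$\square$

\subsection{The Hemisphere and the Statistical Moments}
\label{secIVC}

Since $R_m$ and $\mu$ are rotation invariant, we may average~\eqref{cyclic} over rotations,
\begin{equation}\label{averaged}
\kappa_m[f]=\int d\mu^m\,R_m(x)\,B_x[f].
\end{equation}
Inserting the lemma and using~\eqref{decay}, we find for every $m\geq2$
\begin{equation}\label{compare}
\kappa_m[f]=\Ord(\sqrt N),\qquad\kappa_m[f]=\sum_e\frac{L_e}{2\pi}\kappa_m[f_e]+\Ord(1).
\end{equation}
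For the function~\eqref{fdef}, the left-hand sides equal $\kappa_m(W)$ by~\eqref{linstat}. On the right, $\sum_jf_e(X_j)=Nf_e^-+(f_e^+-f_e^-)N_+$, so that $\kappa_m[f_e]=(f_e^+-f_e^-)^m\kappa_m(N_+)$. A rotation exchanges the two hemispheres. Hence $N_+$ and $N-N_+$ have the same distribution, and
\begin{equation}\label{oddzero}
\kappa_m(N_+)=0\qquad\text{for odd }m\geq3 .
\end{equation}
In particular, the sign of $f_e^+-f_e^-$ is irrelevant, and~\eqref{main} follows.

For the variance of $N_+$ we apply~\eqref{averaged} to the indicator $h$ of the northern hemisphere. By~\eqref{Phi}, $B_x[h]$ is the probability that $gx_1$ lies in the north and $gx_2$ in the south. This happens when the uniformly distributed point $g^{-1}\nu_0$ lies in a lune of angle $\theta=\theta(x_1,x_2)$. So $B_x[h]=\theta/2\pi$, and an integration by parts gives
\begin{equation}\label{wallis}
\kappa_2(N_+)=N^2\int_0^\pi d\theta\,\frac{\sin\theta}{2}\,\frac{\theta}{2\pi}\cos^{2N-2}\frac\theta2
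=\frac{N}{2\pi}\int_0^\pi d\theta\,\cos^{2N}\frac\theta2
=\frac{N}{2^{2N+1}}\binom{2N}{N}
=\frac12\sqrt{\frac N\pi}+\Ord\left(N^{-1/2}\right).
\end{equation}
Equations~\eqref{compare}--\eqref{wallis} prove~\eqref{cumulants}.

Finally, the $m$th central moment is the sum of $\prod_{P}\kappa_{|P|}(W)$ over all partitions of $\{1,\ldots,m\}$ into blocks $P$ with at least two elements. Let $m=2k$ or $m=2k+1$, so that there are at most $k$ blocks. By~\eqref{cumulants}, every partition with fewer than $k$ blocks contributes $\Ord(N^{(k-1)/2})$. For $m=2k$, the partitions with $k$ blocks are the $(2k-1)!!$ pairings, and each contributes $\kappa_2^k=N^{k/2}I_2^k+\Ord(N^{(k-1)/2})$. For $m=2k+1$, they consist of one triple and $k-1$ pairs, and each contributes $\kappa_3\kappa_2^{k-1}=\Ord(N^{(k-1)/2})$. This proves~\eqref{even} and~\eqref{odd}. A Gaussian is determined by its moments, so convergence in distribution follows. The proof of the theorem is complete.

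\subsection{Supplement: The \texorpdfstring{$k$}{k}-Point Correlation Function}
\label{secIVD}

Here we follow the route of Refs.~\onlinecite{HKGG23,HKGG25} through ratios of determinants, with a determinant of mixed Cauchy--Vandermonde type as in Ref.~\onlinecite{KG}. Assume~\eqref{gauge}, let the $v_r$ be pairwise non-parallel, and put $G_r(u)=(v_r^\dagger u)^N/[v_r,u]$. This function is integrable on the sphere and orthogonal to all $\phi_j$. To see this, note that $v_r^\dagger u$ and $[v_r,u]$ are unitary coordinates of $u$. The $\phi_j$ contain only non-negative powers of the second coordinate, so averaging over its phase annihilates $G_r\phi_j^*$.

Let $D$ be the determinant of the $N+k$ functions $\phi_1,\ldots,\phi_N,G_1,\ldots,G_k$, evaluated at $u_1,\ldots,u_N,\zeta_1,\ldots,\zeta_k$. Here $u_j=u(x_j)$, and the $\zeta_s\in\mathbb{C}^2$ are generic. After multiplication by $\prod_r[v_r,u]$, the functions are homogeneous polynomials of degree $N+k-1$. Their determinant is then a constant times the Vandermonde product, which means
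\begin{equation}
D=c_0\,\det[\phi_j(u_l)]\ \frac{\prod_{r<s}[\zeta_r,\zeta_s]}{\prod_{r,s}[v_r,\zeta_s]}\ \prod_{r,j}\frac{[\zeta_r,u_j]}{[v_r,u_j]}
\end{equation}
with $c_0$ independent of the $u_j$ and $\zeta_s$. Multiply by $\det[\phi_j^*(u_l)]/N!$ and integrate over $x_1,\ldots,x_N$. The integrals converge because the poles in each variable are simple and distinct. On the left, every term in which some $G_r$ is evaluated at some $u_j$ drops out, and $\det[G_r(\zeta_s)]$ remains. Fixing $c_0$ by the limit $\zeta_r\to v_r$, we obtain
\begin{equation}\label{ratio}
\left\langle\prod_{r,j}\frac{[\zeta_r,u(X_j)]}{[v_r,u(X_j)]}\right\rangle
=\prod_{r<s}\frac{[v_r,\zeta_s][\zeta_r,v_s]}{[v_r,v_s][\zeta_r,\zeta_s]}\ \det\bigl[[v_s,\zeta_s]\,G_r(\zeta_s)\bigr]_{r,s=1,\ldots,k}.
\end{equation}
Set $\zeta_r=v_r+J_rv'(p_r)$. The left-hand side is a polynomial in the $J_r$, and the coefficient of $J_1\cdots J_k$ is $C_k(p)$. Up to terms containing a square of some $J_r$, the factors of the product on the right are $1+J_rJ_sA_{rs}A_{sr}$, and the matrix entries are $\delta_{rs}+J_sA_{rs}(v_r^\dagger v_s)^N$. Reading off the coefficient gives~\eqref{Ck}.

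Now assume (S) and $n(\Gamma_1)=\cdots=n(\Gamma_k)$. Near each $\Gamma_r$, the point $n(p)$ runs through the same piece of $\Lambda$ in the same direction, and~\eqref{gauge} determines its spinor up to a constant phase. Such phases do not affect $w$. We may thus write $v(p_r)=\hat v(\sigma_r)$ with $\sigma_r=\int_{\Gamma_r}^{p_r}dp\,|\Delta(p)|$ and a single smooth function $\hat v$ satisfying~\eqref{gauge} and $\norm{\hat v'}=|[\hat v,\hat v']|=1$. For $p_r=\Gamma_r+\psi_r/\sqrt N$ we have $\sqrt N\sigma_r\to\eta_r$. Since $\hat v^\dagger\hat v''=-1$, Taylor's theorem gives
\begin{equation}
A_{rs}=\frac{|\Delta(p_s)|}{\sigma_s-\sigma_r}\,[1+o(1)],\qquad
v_r^\dagger v_s=1-\frac{(\sigma_r-\sigma_s)^2}{2}+\Ord\left(N^{-3/2}\right).
\end{equation}
Every term of~\eqref{Ck} contains exactly $k$ factors $A_{rs}$, so~\eqref{unfold} follows.

\begin{thebibliography}{99}

\bibitem{AZ} A.~Altland and M.~R.~Zirnbauer, ``Nonstandard symmetry classes in mesoscopic normal-superconducting hybrid structures,'' Phys. Rev. B \textbf{55}, 1142 (1997).

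\bibitem{SRFL} A.~P.~Schnyder, S.~Ryu, A.~Furusaki, and A.~W.~W.~Ludwig, ``Classification of topological insulators and superconductors in three spatial dimensions,'' Phys. Rev. B \textbf{78}, 195125 (2008).

\bibitem{PSB} E.~Prodan and H.~Schulz-Baldes, \textit{Bulk and Boundary Invariants for Complex Topological Insulators} (Springer, 2016).

\bibitem{BHWGG} P.~Braun, N.~Hahn, D.~Waltner, O.~Gat, and T.~Guhr, ``Winding number statistics of a parametric chiral unitary random matrix ensemble,'' J. Phys. A \textbf{55}, 224011 (2022).

\bibitem{HKGG25} N.~Hahn, M.~Kieburg, O.~Gat, and T.~Guhr, ``Winding number statistics for chiral random matrices: Universal correlations and statistical moments in the unitary case,'' J. Math. Phys. \textbf{66}, 101902 (2025). Section numbers, equation numbers and printed formulas refer to arXiv:2410.22808.

\bibitem{HKGG23} N.~Hahn, M.~Kieburg, O.~Gat, and T.~Guhr, ``Winding number statistics for chiral random matrices: Averaging ratios of determinants with parametric dependence,'' J. Math. Phys. \textbf{64}, 021901 (2023).

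\bibitem{YK} M.~Yahiaoui and M.~Kieburg, ``Average winding number for determinantal curves associated with 2-matrix models in the class AIII,'' arXiv:2511.06669.

\bibitem{THGGK} P.~Toschka, L.~Haas, T.~Guhr, O.~Gat, and M.~Kieburg, ``Winding number statistics of a parametric chiral symplectic random matrix ensemble,'' arXiv:2609.29088.

\bibitem{CL} O.~Costin and J.~L.~Lebowitz, ``Gaussian fluctuation in random matrices,'' Phys. Rev. Lett. \textbf{75}, 69 (1995).

\bibitem{Sosh} A.~Soshnikov, ``Gaussian limit for determinantal random point fields,'' Ann. Probab. \textbf{30}, 171 (2002).

\bibitem{CE} L.~Charles and B.~Estienne, ``Entanglement entropy and Berezin--Toeplitz operators,'' Commun. Math. Phys. \textbf{376}, 521 (2020); arXiv:1803.03149.

\bibitem{Kac} M.~Kac, ``Toeplitz matrices, translation kernels and a related problem in probability theory,'' Duke Math. J. \textbf{21}, 501 (1954).

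\bibitem{Widom} H.~Widom, ``A theorem on translation kernels in $n$ dimensions,'' Trans. Am. Math. Soc. \textbf{94}, 170 (1960).

\bibitem{Rocc} R.~Roccaforte, ``Asymptotic expansions of traces for certain convolution operators,'' Trans. Am. Math. Soc. \textbf{285}, 581 (1984).

\bibitem{LSS} H.~Leschke, A.~V.~Sobolev, and W.~Spitzer, ``Asymptotic growth of the local ground-state entropy of the ideal Fermi gas in a constant magnetic field,'' Commun. Math. Phys. \textbf{381}, 673 (2021).

\bibitem{BESW24} C.~Berthi\`ere, B.~Estienne, J.-M.~St\'ephan, and W.~Witczak-Krempa, ``Geometric expansion of fluctuations and average shadows,'' arXiv:2408.08364.

\bibitem{BESW22} C.~Berthi\`ere, B.~Estienne, J.-M.~St\'ephan, and W.~Witczak-Krempa, ``Full-counting statistics of corner charge fluctuations,'' arXiv:2211.05159.

\bibitem{Krish} M.~Krishnapur, ``From random matrices to random analytic functions,'' Ann. Probab. \textbf{37}, 314 (2009).

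\bibitem{KG} M.~Kieburg and T.~Guhr, ``Derivation of determinantal structures for random matrix ensembles in a new way,'' J. Phys. A \textbf{43}, 075201 (2010).

\end{thebibliography}

\end{document}
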